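\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Top}{\mathrm{top}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}

\title{Quadratic Hardness and a Sharp Threshold\\ for Dynamic Min-Sum Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dynamic Min-Sum Set Cover, a list of $n$ elements serves a sequence of sets. Each set costs the position of its earliest element, and each swap of neighboring elements costs one. Bienkowski and Mucha (AAAI 2023) gave an efficient $O(r^2)$-competitive online algorithm for sets of size at most $r$.

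We show that this guarantee is hard to beat even when the whole input is known in advance. For every fixed $r\ge3$, approximating the offline optimum within a factor below $(r-1)^2$ is NP-hard. Under the Unique Games Conjecture, the bound is $r^2$ for every $r\ge2$. On the other hand, an efficient online algorithm that knows $r$ attains the ratio $4r^2+O(r^{3/2})$.

For sets of unrestricted size, we find the offline threshold together with its leading constant. The factor $(2-\eps)\ln^2 n$ is NP-hard for every fixed $\eps>0$, and $(2+o(1))\ln^2 n$ is achievable in randomized polynomial time. The previous hardness bounds were $\Omega(r)$ and $\Omega(\log n)$, and our results confirm a conjecture of Fotakis et al.\ (ICALP 2021).
\end{abstract}

\section{Introduction}

A shop that displays its items as a ranked list would like each customer to find something of interest near the top. It would also like to avoid large changes of the ranking. The dynamic Min-Sum Set Cover (MSSC) problem captures both goals. Customer $t$ is a set $R_t$ of items. The shop pays the position of the first item of $R_t$, and may then reorder the list, paying for each swap of adjacent items.

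Bienkowski and Mucha~\cite{BM} showed that a shop that knows nothing about future customers can stay within a factor $O(r^2)$ of the best changing list, where $r$ bounds the sizes of the sets. Their algorithm is computationally efficient. To see how far such a result can be improved, we give the algorithm all future requests for free and require only that it remain efficient. It turns out that, unless $\mathsf{P}=\mathsf{NP}$, this improves the worst-case ratio by a factor of at most $4+o(1)$ as $r$ grows.

\subsection{Approximation and competitive ratios}

The benchmark throughout is $\OPT$, the least cost of a solution that may reorder its list. An offline algorithm is a $c$-approximation if its cost is at most $c\cdot\OPT$. An online algorithm is $c$-competitive if its cost is at most $c\cdot\OPT+\xi$, where $\xi$ does not depend on the requests. For randomized algorithms, we take the expected cost. We call an online algorithm \emph{efficient} if it runs in polynomial time and its $\xi$ is polynomial in the list length $n$. Our lower bounds are computational, and do not apply to algorithms with unlimited running time.

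\subsection{Previous and our results}

The online problem was introduced by Fotakis et al.~\cite{FKKSV}. The $O(r^2)$-competitive algorithm of~\cite{BM} is randomized, and Basiak, Bienkowski and Tatarczuk~\cite{BBT} obtained the same ratio deterministically. They also proved that $\Omega(r^2)$ is unavoidable for a particular family of budget-based algorithms.

The work closest to ours is that of Fotakis, Kostopanagiotis, Nakos, Piliouras and Skoulakis~\cite{FKNPS} on the offline problem.\footnote{They call it Multistage MSSC and let the list change before each request instead of after it. This alters costs by at most $n$, which is immaterial in our reductions.} They gave $O(r^2)$- and $O(\log^2 n)$-approximations, proved hardness of $\Omega(r)$ and $\Omega(\log n)$, and conjectured that both squares are necessary. Our results, summarized in Table~\ref{tab}, are as follows.

In Section~\ref{sec:square}, we prove their conjecture by a short reduction that squares the gap of a set cover instance. It yields the bounds $(r-1)^2-\eps$ and, under the Unique Games Conjecture (UGC), $r^2-\eps$.\footnote{A proof of the UGC is announced in a recent preprint~\cite{UG}. We keep the hypothesis explicit.}

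Since the threshold of set cover is $\ln n$, one might expect $\ln^2 n$ for unrestricted sets. In Section~\ref{sec:sharp}, the main technical part, we show that the problem is twice as hard. The extra factor is the difference between scanning a group of elements back and forth and scanning it cyclically.

In Section~\ref{sec:upper}, we give offline algorithms with ratios $(2+o(1))\ln^2 n$ and $2r^2$, and an online algorithm with ratio $4r^2+O(r^{3/2})$. If reordering is charged by total forward displacement instead of swaps, the offline ratios drop to $(1+o(1))\ln^2 n$ and $r^2$, and the latter is exactly optimal under the UGC.

\begin{table}[t]
\centering\small
\begin{tabular}{r|c|c|c|c}
& \multicolumn{2}{c|}{hardness} & \multicolumn{2}{c}{efficient algorithms}\\
& old & new & old & new\\ \hline
offline, any sets & $\Omega(\log n)$ & $(2-\eps)\ln^2 n$ & $O(\log^2 n)$ & $(2+o(1))\ln^2 n$\\
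offline, size $\le r$ & $\Omega(r)$ & $(r-1)^2-\eps$,\ \ ${}^\ast r^2-\eps$ & $O(r^2)$ & $2r^2$\\
online, size $\le r$ & $\Omega(r)$ & $(r-1)^2-\eps$,\ \ ${}^\ast r^2-\eps$ & $O(r^2)$ & $4r^2+O(r^{3/2})$\\ \hline
\end{tabular}
\caption{Ratios against the dynamic optimum, for fixed $r\ge3$. Starred entries assume the UGC. The algorithms in the first row are randomized.}
\label{tab}
\end{table}

\subsection{Other related work}

If the list must stay fixed, the approximation threshold is $4$~\cite{FLT}. The case $r=1$ is the list update problem, which has constant-competitive algorithms~\cite{ST} and is NP-hard offline~\cite{Amb}. We borrow two ideas from that area. One is to charge costs to pairs of elements~\cite{BMc}. The other is to view a list as a hierarchy of caches~\cite{Mat,CN}, a view that also underlies the Exponential Caching problem of~\cite{BM}. The reduction of~\cite{BM} from MSSC to Exponential Caching takes polynomial time and works offline too, so our hardness results extend to that problem up to constant factors.

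\subsection{Problem definition and notation}

A list is a bijection $\pi:U\to\{1,\dots,n\}$, and $\Top_k(\pi)$ is the set of its first $k$ elements. An input consists of a list $\pi_0$ and nonempty sets $R_1,\dots,R_m\subseteq U$. In step $t$, the element $x\in R_t$ minimizing $\pi_{t-1}(x)$ \emph{serves} the request, at \emph{access cost} $\pi_{t-1}(x)$. The solution then picks $\pi_t$ and pays $d(\pi_{t-1},\pi_t)$, the number of pairs whose order has changed.

We write $x^+=\max\{x,0\}$ and $[j]=\{0,\dots,j-1\}$. The \emph{displacement} between two lists is
\[
d'(\pi,\pi')=\sum_{x}(\pi(x)-\pi'(x))^+=\sum_k|\Top_k(\pi')\setminus\Top_k(\pi)|.
\]
It equals half of Spearman's footrule, so $d'\le d\le 2d'$~\cite{DG}. The \emph{displacement cost} of a solution is its total cost, accesses included, with $d'$ in place of $d$. We denote its minimum by $\OPT'$. Note that $\OPT'\le\OPT$.

\section{Squaring the Hardness of Set Cover}
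\label{sec:square}

\begin{theorem}\label{thm:r}
Fix $\eps>0$ and consider sets of size at most a constant $r$. It is NP-hard to approximate dynamic MSSC within $(r-1)^2-\eps$ for $r\ge3$ and, assuming the UGC, within $r^2-\eps$ for $r\ge2$. The same holds for the displacement cost.
\end{theorem}

The square comes from the following observation, which we use again in Section~\ref{sec:sharp}.

\begin{observation}\label{obs:spread}
If $N$ distinct elements serve requests during an interval of steps, then the displacement cost of this interval is at least $N^2/2$.
\end{observation}

\begin{proof}
The position of such an element at the start of the interval is at most its total forward displacement plus the access cost of the first request it serves. These $N$ positions are distinct, so their sum is at least $N^2/2$.
\end{proof}

\begin{lemma}\label{lem:square}
Fix $\delta>0$. Given a hypergraph with minimum hitting set size $\tau\ge1$, one can compute in polynomial time a number $\Gamma$ and an input whose requests are copies of its edges, such that
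\begin{enumerate}
\item $\OPT\le(1+\delta)\,\Gamma\tau^2$, and
\item any solution of displacement cost $c$ yields a hitting set of size at most $\sqrt{c/\Gamma}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that there are $M$ vertices and $N$ edges. The universe consists of $K=\lceil4N/\delta\rceil$ disjoint copies of the vertex set. To \emph{visit} a copy is to request each of its edges once. The input consists of $Z=\lceil4M^2/\delta\rceil$ \emph{sweeps}, which visit the copies alternately in the orders $1,\dots,K$ and $K,\dots,1$. Let $\Gamma=ZK^2/2$.

For the first claim, take a minimum hitting set in each copy and call it a block. Serving the first request and placing blocks $1,\dots,K$ at the list front costs at most $n^2=K^2M^2$. From then on, we move a block to the front just before its copy is visited. In each sweep, the $j$-th block visited passes $j-1$ blocks, at $\tau^2$ swaps each. Every access costs at most $\tau$. Hence,
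\[
\OPT\le K^2M^2+Z\,(K^2\tau^2/2+KN\tau)\le(1+\delta)\,\Gamma\tau^2 .
\]

For the second claim, the elements that serve one visit form a hitting set. Let $\tau'$ be the smallest size of these sets. Each sweep is served by at least $K\tau'$ elements, so $c\ge\Gamma\tau'^2$ by Observation~\ref{obs:spread}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:r}]
By Lemma~\ref{lem:square}, a $c$-approximation for either cost gives a $\sqrt{(1+\delta)c}$-approximation for hitting set in $r$-uniform hypergraphs. There, every factor below $r-1$ is NP-hard for $r\ge3$~\cite{DGKR}, and under the UGC so is every factor below $r$ for $r\ge2$~\cite{KR}.
\end{proof}

\begin{corollary}\label{cor:online}
The bounds of Theorem~\ref{thm:r} apply to efficient deterministic online algorithms unless $\mathsf{P}=\mathsf{NP}$, and to efficient randomized ones unless $\mathsf{RP}=\mathsf{NP}$.
\end{corollary}

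\begin{proof}
Increasing $Z$ does not change $n$, so polynomially many sweeps ensure $\xi\le\delta\Gamma$. A randomized algorithm pays at most $1+\delta$ times its expected cost with probability at least $\delta/(1+\delta)$. We repeat it and keep the smallest hitting set found.
\end{proof}

\section{Hardness for Unrestricted Sets}
\label{sec:sharp}

\begin{theorem}\label{thm:log}
For every fixed $\eps>0$, it is NP-hard to approximate dynamic MSSC within $(2-\eps)\ln^2n$.
\end{theorem}

Bringing $N$ elements to the front one by one costs about $N^2/2$ per pass if the direction alternates, and about $N^2$ per pass if it does not. We build an input on which the intended solution alternates, whereas any solution for an unsatisfiable formula must go around in cycles.

In the standard reduction to set cover, the intended solution covers each gadget with sets of a single \emph{color}, while other solutions must mix many colors. We give each color a schedule. A schedule scans its elements in one short burst per cycle, and reverses the direction in the next cycle. Different schedules use different bursts, so a mixture of colors visits the bursts in cyclic order. A schedule must not rest between its bursts, as a solution could then use only the resting colors. We therefore superimpose many time scales, so that at any time almost every schedule is busy at one of them.

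\subsection{Label cover and partition systems}

A \emph{projection game} consists of a biregular bipartite graph with sides $A$ and $B$, a set $\Sigma$ of labels, and a set of colors. For each edge $(a,b)$ and label $z\in\Sigma$, it specifies a color $\chi_b(a,z)$.

We use the two ingredients of Moshkovitz's version~\cite{Mos} of Feige's reduction~\cite{Fei}. The first relies on the result of Dinur and Steurer~\cite{DS}, and the second is due to Naor, Schulman and Srinivasan~\cite{NSS}. See also~\cite[Lemmas 3.2 and 3.7]{CHK}.

\begin{fact}\label{fact:game}
Fix a prime power $D$ and $\alpha>0$. A 3SAT formula $\varphi$ can be mapped in polynomial time to a projection game in which every $b\in B$ has $D$ neighbors and the following holds.
\begin{itemize}
\item If $\varphi$ is satisfiable, there is $\psi:A\to\Sigma$ such that, for every $b$, the color $\chi_b(a,\psi(a))$ is the same for all neighbors $a$ of $b$.
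\item If $\varphi$ is unsatisfiable and each $a\in A$ is given at most $\log^2|\varphi|$ labels, then at most an $\alpha$ fraction of the vertices $b$ have two distinct neighbors holding labels of the same color under $\chi_b$.
\end{itemize}
\end{fact}

\begin{fact}\label{fact:part}
Fix $\eps\in(0,1)$ and an integer $D\ge2/\eps$. For any $Q$ and $u\ge(D^{O(\log D)}\log Q)^{1/\eps}$, one can construct, in time polynomial in $u$ and $Q$, a family of $Q$ partitions of $[u]$ into $D$ parts each, such that any cover of $[u]$ by parts of pairwise distinct partitions has at least $(1-\eps)D\ln u$ parts.
\end{fact}

We now fix $\eps\in(0,1/20)$ and choose constants in the following order:
\begin{itemize}
\item a prime $D\ge2/\eps$, the numbers $C=2/\sqrt\eps$ and $C'=2C/\eps$, and a prime $q\ge C'/\eps$;
\item an integer $J$ with $2C(1-1/q)^J\le\eps$, and $\alpha=\eps/(2J+2)$;
\item a multiple $\lambda$ of $q-1$ so large that, for $w=\lambda^J/(q-1)$,
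\begin{equation}\label{eq:lambda}
5/\lambda+2/w\le\eps/2\qquad\text{and}\qquad\textstyle\sum_{j\ge1}\lambda^{-j/2}\le\eps/2 .
\end{equation}
\end{itemize}
We assume that $|\varphi|$ is large, and $o(1)$ refers to $|\varphi|\to\infty$.

\subsection{Schedules}

We measure time in \emph{beats}, each of which will later become a batch of requests. Let $s=\lambda^2/(q-1)$. A \emph{$0$-cycle} consists of $\lambda^J$ beats. For each \emph{level} $j=1,\dots,J$, a \emph{$j$-burst} consists of $s$ consecutive $(j-1)$-cycles, and a \emph{$j$-cycle} consists of $q$ consecutive $j$-bursts, numbered by $[q]$. Thus a $j$-cycle has $T_j=(qs)^j\lambda^J$ beats. We also cut each $0$-cycle into \emph{$j$-cells} of $\lambda^j$ consecutive beats. A $j$-burst has $c_j=T_j/(q\lambda^j)$ such cells.

Consider the $e$-th $j$-cell of the $f$-th $(j-1)$-cycle of burst $g$, where $f\in[s]$. During this cell, the \emph{current $j$-slot} is the tuple $(j,g,f,e)$ in even-numbered $j$-cycles, and $(j,g,s-1-f,e)$ in odd-numbered ones. Each $j$-slot is thus current during exactly one cell of every $j$-cycle, always in the burst with the same number. There is also a single $0$-slot, which is always current. The total number $\Lambda$ of slots is a constant.

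A \emph{schedule} is a vector $v\in[q]^J$. In each beat, it \emph{selects} the current $j$-slot for the least $j\ge1$ such that the current $j$-burst has number $v_j$. If there is no such $j$, it selects the $0$-slot. In any fixed beat, a uniformly random schedule selects level $j$ with probability $p_j$, where
\[
p_0=(1-1/q)^J\qquad\text{and}\qquad p_j=(1-1/q)^{j-1}/q\quad\text{for }j\ge1 .
\]
For $j\ge1$, let $\mu_j=p_jT_j/\lambda^j$. Using $(q-1)s=\lambda^2$, we obtain
\begin{equation}\label{eq:rates}
\mu_j=w\lambda^j,\qquad \mu_j^2/T_j=wp_j,\qquad (qc_j)^2/T_j=w/p_j,\qquad c_j\ge\lambda^j .
\end{equation}

\begin{lemma}\label{lem:schedule}
Fix a schedule. Keep the slots that it ever selects in a list, and move the selected slot to the front in each beat. Over $T$ beats that form whole $J$-cycles, this takes at most $(1/2+5/\lambda)\,wT+\Lambda^2$ swaps.
\end{lemma}

\begin{proof}
The selected level is constant within a $0$-cycle, and it equals $j\ge1$ in a $p_j$ fraction of each $j$-cycle. Whether slot $(j,g,f,e)$ is selected depends only on $g$ and $e$. Hence the schedule selects the same $\mu_j$ slots of level $j$ in every $j$-cycle, $\mu_j/s$ of them for each $f$.

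Apart from one initial swap, a pair of slots is swapped only when the selections alternate between them. Two $j$-slots with different values of $f$ are selected in opposite orders in consecutive $j$-cycles, so they cost one swap per $j$-cycle. The at most $\mu_j^2/(2s)$ pairs with equal $f$ cost two. A $j$-slot and a slot of a lower level also cost at most two swaps per $j$-cycle, and the number of selected slots of lower levels is $1+\mu_1+\dots+\mu_{j-1}\le2\mu_j/\lambda$.

As $s\ge\lambda$, the pairs whose higher level is $j$ cost at most $(1/2+5/\lambda)\mu_j^2$ per $j$-cycle. By~\eqref{eq:rates}, this is $(1/2+5/\lambda)wp_j$ per beat. Summing over $j$ gives the claim.
\end{proof}

\subsection{Constructing the input}

Take the game of Fact~\ref{fact:game}, and let $M=|A|\cdot|\Sigma|$. By Fact~\ref{fact:part}, take a partition of $[u]$ for each color, where $u$ is fixed below. Number the neighbors of each $b$, and the parts of each partition, by $[D]$. Let $\mathcal H$ be a polynomial-size family of maps from colors to schedules whose values are uniform and pairwise independent. Affine maps over $\mathbb F_q$ will do.

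\paragraph{Elements.}
A \emph{sheet} is a copy of $A\times\Sigma$. A \emph{page} consists of $k=(M+1)u$ sheets, indexed by $[k]$. A \emph{book} consists of $\Lambda$ pages, and the universe consists of $K$ books. The initial order is arbitrary. We write
\[
\tau=kD,\qquad N=\Lambda k|A|,\qquad \nu=\Lambda kM,
\]
so that $\nu$ is the size of a book.

\paragraph{Requests.}
An \emph{episode} is specified by a book, a vertex $b\in B$, a map $h\in\mathcal H$, and a bijection $\gamma$ from slots to the pages of this book. Within the episode, for each neighbor $a$ of $b$, every copy of $(a,z)$ has the color $\chi_b(a,z)$. The episode lasts $T$ beats, where $T$ is the least multiple of $T_J$ such that
\begin{equation}\label{eq:T}
\nu^2\le\eps\,Tw\tau^2 .
\end{equation}

In a given beat, the \emph{page of color $\sigma$} is the image under $\gamma$ of the slot selected by the schedule $h(\sigma)$. For $i\in[k]$ and $y\in[u]$, we define a set $R(i,y)$ as follows. For each neighbor $a$ of $b$ and each label $z$, let $\sigma=\chi_b(a,z)$. If $y$ lies in the part of partition $\sigma$ that has the same number as $a$, then $R(i,y)$ contains the copy of $(a,z)$ in sheet $i$ of the page of color $\sigma$.

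The beat goes through $i\in[k]$ in order, and for each $i$ it requests every set $R(i,y)$ exactly $M+1$ times. (The proof of Lemma~\ref{lem:yes} shows that these sets are nonempty if $\varphi$ is satisfiable. If one of them is empty, we reject $\varphi$.)

A \emph{round} goes through the books in order and plays all $|B|\cdot|\mathcal H|\cdot\Lambda!$ episodes of each. The input consists of $\lceil n^2/\eps\rceil$ rounds.

\paragraph{Sizes.}
We set
\[
\Gamma=|B|\cdot|\mathcal H|\cdot\Lambda!\cdot Tw\tau^2\qquad\text{and}\qquad K=\lfloor\eps\Gamma/N^2\rfloor .
\]
Thus $K\Gamma$ is $w\tau^2$ times the number of beats in a round. By~\eqref{eq:T}, $\eps\Gamma\ge\nu^2\ge N^2$, and so
\begin{equation}\label{eq:K}
\eps\Gamma/2\le KN^2\le\eps\Gamma .
\end{equation}
The factor $k^2$ cancels in the definitions of $T$ and $K$, so neither depends on $u$. Hence $n=K\nu=u\cdot n_1$, where $n_1$ is polynomial in $|\varphi|$ and independent of $u$. We choose $u=\max\{n_1,|\varphi|\}^{\lceil1/\eps\rceil}$. Then Fact~\ref{fact:part} applies, the input has polynomial size, $\ln u=\Theta(\log|\varphi|)$, and
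\begin{equation}\label{eq:n}
\ln n\le(1+\eps)\ln u .
\end{equation}

\subsection{Satisfiable formulas}

\begin{lemma}\label{lem:yes}
If $\varphi$ is satisfiable, some solution pays on average at most $(1/2+5\eps)K\Gamma$ per round.
\end{lemma}

\begin{proof}
Call the copies of the pairs $(a,\psi(a))$ \emph{good}. Each book has $N$ good elements. For an initial payment of at most $n^2$, that is, at most $\eps$ per round, we serve the first request and place all good elements in the first $KN$ positions. Before the episodes of a book, we move its good elements to the front. This costs at most $KN^2\le\eps\Gamma$.

Fix an episode, and let $\sigma$ be the common color of the good elements for the neighbors of $b$. Each page has $\tau$ such elements, which we call its \emph{bundle}. At a cost of at most $\nu^2$, we make the bundles of the slots selected by $h(\sigma)$ contiguous and put them first. Before each beat, we move the bundle of the page of color $\sigma$ to the front. Exchanging two bundles takes $\tau^2$ swaps. By Lemma~\ref{lem:schedule}, these moves cost at most $(1/2+5/\lambda)Tw\tau^2+\nu^2$.

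Within a beat, the $D$ elements of the front bundle that lie in sheet $i$ correspond to all $D$ parts of partition $\sigma$. They therefore hit every set $R(i,y)$. We move them to the front with at most $D\tau$ swaps and then pay at most $D$ for each of the $k$ requests with index $i$. A beat thus costs at most $k(D\tau+kD)\le2\tau^2$.

By~\eqref{eq:lambda} and~\eqref{eq:T}, the episode costs at most $(1/2+5\eps/2)Tw\tau^2$. A book costs at most $(1/2+4\eps)\Gamma$ per round, and adding the initial payment completes the proof.
\end{proof}

\subsection{Unsatisfiable formulas}

\begin{lemma}\label{lem:no}
If $\varphi$ is unsatisfiable, every solution pays at least $(1-13\eps)K\Gamma\ln^2u$ in every round.
\end{lemma}

Fix a solution and a round, and let $S$ be the set of elements that serve requests in this round. If $|S|\ge CKN\ln u$, then by Observation~\ref{obs:spread} and~\eqref{eq:K} the round costs at least $(C^2\eps/4)K\Gamma\ln^2u=K\Gamma\ln^2u$. We may therefore assume that
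\begin{equation}\label{eq:S}
|S|\le CKN\ln u .
\end{equation}

Let $\ell=(1-\eps)D\ln u$. An element is \emph{active} in a beat if it serves at least two of its requests. As $|R(i,y)|\le M$, every set $R(i,y)$ contains an active element.

For a beat $t$ of an episode and $0\le j\le J$, let $P_j(t)$ be the image under $\gamma$ of the current $j$-slot, and define
\[
X_j(t)=\min\Big\{1,\ \frac1{k\ell}\,\big|\{(i,\sigma):\text{sheet $i$ of $P_j(t)$ has an active element of color $\sigma$}\}\big|\Big\}.
\]
The \emph{weight} of a $j$-burst is the smaller of $C'p_j$ and the average of $X_j(t)$ over its beats. Let $\bar\omega_j$ be the average weight of all $j$-bursts in the round. The next lemma says that the cap $C'p_j$ loses little, so the solution cannot concentrate its work in a few bursts.

\begin{lemma}\label{lem:weight}
If $\varphi$ is unsatisfiable and~\eqref{eq:S} holds, then $\sum_{j=1}^J\bar\omega_j\ge1-4\eps$.
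\end{lemma}

\begin{proof}
Choose an episode of the round uniformly at random. Its book, $b$, $h$ and $\gamma$ are independent and uniform, and $S$ does not depend on them. By biregularity and~\eqref{eq:S}, for a random sheet and a random $b$, the expected number of elements of $S$ in this sheet that belong to neighbors of $b$ is
\begin{equation}\label{eq:avg}
D|S|/(KN)\le CD\ln u .
\end{equation}

\emph{Many colors are needed.}
Call a sheet \emph{spoiled} for $b$ if it contains two elements of $S$ of the same color that belong to distinct neighbors of $b$. Within a sheet, $S$ gives each $a\in A$ a set of labels. By~\eqref{eq:avg} and Markov's inequality, some neighbor of $b$ has more than $\log^2|\varphi|$ labels with probability $o(1)$. Discarding such label sets and applying Fact~\ref{fact:game} to each sheet, we see that a random sheet is spoiled for a random $b$ with probability at most $2\alpha=\eps/(J+1)$.

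Fix a beat $t$. Call $i\in[k]$ \emph{clean} if sheet $i$ is unspoiled in all pages $P_0(t),\dots,P_J(t)$. The expected fraction of clean indices is at least $1-\eps$. For a clean $i$, the parts that correspond to the active elements with index $i$ cover $[u]$. Active elements with index $i$ and the same color lie in the same sheet, so they belong to the same neighbor of $b$ and give the same part. By Fact~\ref{fact:part}, at least $\ell$ colors occur. Hence $\sum_{j=0}^JX_j(t)$ is at least the fraction of clean indices.

\emph{Few colors are available in one page.}
For a page $P$, let $\rho(P)$ be $1/(k\ell)$ times the number of pairs $(i,\sigma)$ such that sheet $i$ of $P$ has an element of $S$ of color $\sigma$. By~\eqref{eq:avg}, the mean of $\rho(P)$ over $P$ and $b$ is at most $2C$. Call the episode \emph{light} if the average of $\rho$ over the pages of its book is at most $C'$. This event depends only on the book and $b$, and has probability at least $1-\eps$.

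Define $Y_j(t)$ in the same way as $\rho(P_j(t))$, but count only the colors $\sigma$ for which $h(\sigma)$ selects level $j$ in beat $t$. No element of another color is requested from this page in beat $t$, so $X_j(t)\le Y_j(t)$. A single color contributes at most $1/\ell$. By pairwise independence,
\begin{equation}\label{eq:Y}
\E_h[Y_j(t)]=p_j\,\rho(P_j(t)),\qquad \mathbf{Var}_h[Y_j(t)]\le\rho(P_j(t))/\ell .
\end{equation}
In particular, $\E[X_0(t)]\le2Cp_0\le\eps$. Together with the bound on clean indices, this gives
\begin{equation}\label{eq:light}
\textstyle\E\big[\mathbf 1_{\text{light}}\cdot\sum_{j=1}^JX_j(t)\big]\ge1-3\eps\qquad\text{for every }t.
\end{equation}

\emph{The cap loses little.}
Fix a book and $b$ for which the episode is light, and fix a $j$-burst. For each of its beats,
\[
X_j(t)\le\min\{1,\,p_j\,\rho(P_j(t))\}+|Y_j(t)-p_j\,\rho(P_j(t))| .
\]
By~\eqref{eq:Y}, the expectation of the second term is at most $\sqrt{\Lambda C'/\ell}=o(1)$. The burst has $c_j$ distinct $j$-slots, and $\gamma$ is a random bijection. The average of the first term over the burst is thus the mean of $c_j$ samples, drawn without replacement, from numbers in $[0,1]$ whose average is at most $C'p_j$. Its standard deviation is at most $c_j^{-1/2}\le\lambda^{-j/2}$.

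Consequently, capping the average of $X_j(t)$ at $C'p_j$ loses at most $\lambda^{-j/2}+o(1)$ in expectation. By~\eqref{eq:lambda}, these losses sum to at most $\eps$ over all levels, and the lemma follows from~\eqref{eq:light}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:no}]
Charge a pair of elements one unit whenever their order changes, and one unit whenever one of them serves a request while the other precedes it. The total charge is at most the cost of the solution. If $x$ serves a request and $x'$ serves a later one, then the pair is charged at one of these two requests or between them.

Fix an episode. For a $j$-burst, let $W$ be the set of elements that, for some beat $t$ of the burst, are active in $t$ and lie in $P_j(t)$. The $c_j$ cells of the burst have distinct pages, so a burst of weight $\omega$ has $|W|\ge c_jk\ell\,\omega$.

Consider a $j$-cycle whose bursts have sets $W_g$ and weights $\omega_g$ for $g\in[q]$, and let $\omega$ be the mean of these weights. The sets $W_g$ are disjoint. We say that the cycle \emph{counts} each unordered pair of elements taken from two different sets $W_g$. As $\omega_g\le C'p_j$, twice the number of counted pairs is at least
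\begin{equation}\label{eq:pairs}
(c_jk\ell)^2\sum_{g\ne g'}\omega_g\omega_{g'}
\ \ge\ (c_jk\ell)^2\,(q^2\omega^2-qC'p_j\omega)
\ =\ T_j\,w(k\ell)^2\Big(\frac{\omega^2}{p_j}-\frac{C'\omega}{q}\Big),
\end{equation}
where the sum is over ordered pairs and the equality uses~\eqref{eq:rates}.

Within the episode, each element belongs to one slot, and hence to one level and one burst number. Suppose that a pair $\{x,x'\}$ is counted by $z\ge1$ cycles, and that $x$ has the smaller burst number. Then the sequence of serving elements contains $(x\,x\,x'\,x')^z$ as a subsequence. Its $2z-1$ alternations involve disjoint requests and disjoint time intervals, so the pair is charged at least $2z-1$ times. The episode therefore costs at least the sum of~\eqref{eq:pairs} over all its cycles of levels $1,\dots,J$, minus $\nu^2$.

Let $\bar\omega=\sum_j\bar\omega_j$. By convexity and $C'/q\le\eps$, the average cost per beat in the round is at least
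\[
w(k\ell)^2\Big(\sum_{j=1}^J\frac{\bar\omega_j^2}{p_j}-\eps\bar\omega\Big)-\frac{\nu^2}T
\ \ge\ w(k\ell)^2\,\bar\omega(\bar\omega-\eps)-\eps w\tau^2 .
\]
Here we used the Cauchy--Schwarz inequality, $\sum_jp_j\le1$, and~\eqref{eq:T}. Since $k\ell=(1-\eps)\tau\ln u$ and $\bar\omega\ge1-4\eps$ by Lemma~\ref{lem:weight}, this is at least $(1-13\eps)w\tau^2\ln^2u$. Multiplying by the number of beats in the round proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}

By Lemmas~\ref{lem:yes} and~\ref{lem:no} and by~\eqref{eq:n}, the bounds on $\OPT$ in the two cases differ by a factor of at least
\[
\frac{1-13\eps}{(1/2+5\eps)(1+\eps)^2}\,\ln^2n=(2-O(\eps))\ln^2n .
\]
The input and both bounds are computable in polynomial time, and $\eps$ may be arbitrarily small.\qed

\section{Upper Bounds}
\label{sec:upper}

We now show that Theorem~\ref{thm:log} is tight, and that Theorem~\ref{thm:r} and Corollary~\ref{cor:online} are tight up to small constants.

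\begin{theorem}\label{thm:offline}
For sets of size at most $r$, where $r\ge2$, one can compute in polynomial time a solution of displacement cost at most $r^2\cdot\OPT'$. For unrestricted sets, one can compute in randomized polynomial time a solution of expected displacement cost at most $(\ln^2n+O(\ln^{3/2}n))\cdot\OPT'$. These solutions are, respectively, $2r^2$- and $(2+o(1))\ln^2n$-approximations for dynamic MSSC.
\end{theorem}

The relaxation and the rounding thresholds below are essentially those of~\cite{FKNPS}, whose analysis also uses paging. We obtain the sharp constants by comparing each prefix directly with the optimum, and by letting the optimal paging rule arrange the final list.

\subsection{Linear relaxation}

For $1\le k\le n$ and $1\le t\le m$, we have a vector of variables $y^k_t\in[0,1]^U$. We fix $y^k_1$ to be the indicator of $\Top_k(\pi_0)$, and for $t\ge2$ we require
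\[
\textstyle\sum_xy^k_t(x)\le k,\qquad y^k_t\ge y^1_t,\qquad\sum_{x\in R_t}y^1_t(x)=1 .
\]
The \emph{load} of a sequence of vectors $z_1,\dots,z_m$ is $\sum_{t\ge2}\sum_x(z_t(x)-z_{t-1}(x))^+$. Let $F_k$ be the load of $y^k$. We take a solution that minimizes $F=\sum_{k\ge2}F_k$. Let $a_1$ be the access cost of $R_1$, which is the same for all solutions.

\begin{lemma}\label{lem:lp}
$a_1+(m-1)+F\le\OPT'$.
\end{lemma}

\begin{proof}
Let the lists $\pi_t$ attain $\OPT'$, and let $o_t$ serve $R_t$. For $t\ge2$, the indicators of the sets $\Top_{k-1}(\pi_{t-1})\cup\{o_t\}$ are feasible. An element enters such a set only if it enters the prefix of length $k-1$, or if it is $o_t$ and $\pi_{t-1}(o_t)\ge k$. Summing over $k\ge2$, time $t$ contributes at most $d'(\pi_{t-2},\pi_{t-1})+\pi_{t-1}(o_t)-1$.
\end{proof}

Suppose that we have chosen $e_t\in R_t$ for all $t\ge2$. Let $G_h\le m-1$ be the least number of page faults on $e_2,\dots,e_m$ for a cache of size $h$ that initially holds $\Top_h(\pi_0)$. We need two classical properties of paging~\cite{Bel,Mat}.

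\begin{lemma}\label{lem:paging}
\begin{enumerate}
\item One can compute in polynomial time a solution of displacement cost $a_1+(m-1)+\sum_{h=1}^nG_h$.
\item $G_h$ is at most the load of any sequence $z_t\in[0,1]^U$ such that $z_1$ is supported on $\Top_h(\pi_0)$, and $\sum_xz_t(x)\le h$ and $z_t(e_t)=1$ for $t\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Evicting the element needed furthest in the future is optimal for every $h$. With a common tie-breaking rule, the caches of sizes $h$ and $h+1$ stay nested. Indeed, when both fault, the larger one evicts either its extra element or the same element as the smaller one. The caches are thus the prefixes of a list with $e_t$ at its front, and the total displacement equals the total number of faults.

For the second part, regard the initial cache as requested at time $1$. Consider the intervals between consecutive requests to the same element. Then $m-1-G_h$ is the largest number of intervals that can be chosen so that each time lies strictly inside at most $h-1$ of them. The constraint matrix of this packing problem is totally unimodular. Giving each interval of $x$ the minimum of $z_t(x)$ over it yields a fractional packing, whose value is at least $m-1$ minus the load.
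\end{proof}

\subsection{Proof of Theorem~\ref{thm:offline}}

For sets of size at most $r$, choose $e_t\in R_t$ with $y^1_t(e_t)\ge1/r$. For $h\ge2r$, let $k=\lfloor h/r\rfloor$. Lemma~\ref{lem:paging} applied to $z_t=\min\{1,ry^k_t\}$ gives $G_h\le rF_k$. Each $k$ arises from at most $r$ values of $h$, so the displacement cost is at most $a_1+2r(m-1)+r^2F$. By Lemma~\ref{lem:lp} and $r\ge2$, this is at most $r^2\cdot\OPT'$.

For unrestricted sets, assume $n\ge3$, and let $L=\ln n$ and $L'=\lceil L+2\sqrt L\rceil$. Draw independent uniform $\theta(x)\in(0,1]$, and let $V^k_t=\{x:\theta(x)\le Ly^k_t(x)\}$. Choose $e_t\in R_t\cap V^1_t$ if possible. Otherwise, we say that step $t$ \emph{fails} and choose any $e_t\in R_t$. A step fails with probability at most $e^{-L}=1/n$.

For $h\ge2L'$, let $k=\lfloor h/L'\rfloor$. Let $z_1$ be the indicator of $V^k_1=\Top_k(\pi_0)$. For $t\ge2$, let $z_t$ indicate a largest subset of $V^k_t\cup\{e_t\}$ that contains $e_t$ and has at most $h$ elements. Time $t$ contributes to the load at most
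\[
|V^k_t\setminus V^k_{t-1}|+\mathbf 1[t\text{ fails}]+(|V^k_{t-1}|+1-h)^+ .
\]
The expectations of the first terms sum to at most $LF_k$. To bound the last term, note that $|V^k_{t-1}|$ is a sum of independent indicators with mean at most $Lk$. Let $\delta=L^{-1/2}$. Using $x^+\le e^{\delta x}/\delta$, $e^\delta-1\le\delta+\delta^2$ and $h\ge(1+2\delta)Lk$, we get
\[
\E\big[(|V^k_{t-1}|+1-h)^+\big]\le\delta^{-1}\exp\big((\delta+\delta^2)Lk+\delta-\delta h\big)\le\sqrt L\,e^{1-k}.
\]
Summing over $h\le n$, with $G_h\le m-1$ for $h<2L'$, yields $\E[\sum_hG_h]\le LL'F+O(L^{3/2})(m-1)$. Lemmas~\ref{lem:lp} and~\ref{lem:paging} give the stated bound. The last sentence of the theorem follows from $d\le2d'$ and $\OPT'\le\OPT$.\qed

\subsection{An online algorithm}

Our online algorithm uses the budgets introduced in~\cite{BM} and, as in~\cite{BBT}, works directly on the list. The amount added to the budgets and the potential function are different.

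Let $\eta=1/\lceil\sqrt r\rceil$. Each element $x$ has a budget $b(x)$, initially zero. After paying access cost $a$ for a set $R$, the algorithm adds
\[
\delta=\max\Big\{\eta a,\ \min_{x\in R}\,(\pi(x)-b(x))\Big\}
\]
to the budget of every element of $R$. Then, as long as some $x$ has $b(x)\ge\pi(x)$, it moves $x$ to the front and resets $b(x)$ to zero. Such a move makes no other element eligible. The loop therefore ends, and $b(x)<\pi(x)$ holds for all $x$ between steps.

\begin{theorem}\label{thm:online}
For sets of size at most $r$, this deterministic algorithm pays at most
\[
4r(1+\eta)^2(r+1/\eta)\cdot\OPT=(4r^2+O(r^{3/2}))\cdot\OPT .
\]
\end{theorem}

\begin{proof}
Let $\Delta$ be the sum of $\delta$ over all steps. The accesses cost at most $\Delta/\eta$. A move from position $p$ uses up a budget of at least $p$, so these positions sum to at most $r\Delta$. The total cost is thus at most $(r+1/\eta)\Delta$.

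Let $\pi^*$ be the list of an optimal solution, let $\beta=2r(1+\eta)^2$, and define
\[
\Phi=\sum_x\big((1+\eta)\,\pi(x)-b(x)-\beta\,\pi^*(x)\big)^+ .
\]
Initially, $\Phi=0$. The potential changes in three ways.
\begin{itemize}
\item \emph{Budgets grow.} Let $o$ serve $R$ in the optimal solution. Before the increase, $\eta\pi(o)+(\pi(o)-b(o))\ge\delta$. Hence the term of $o$ drops by at least $\delta-\beta\pi^*(o)$, and no term grows.
\item \emph{The algorithm moves an element from position $p$.} The term of this element becomes zero. The term of an overtaken element $x$ grows by at most $1+\eta$, and only if $\pi^*(x)<(1+\eta)p/\beta$. Thus $\Phi$ grows by at most $(1+\eta)^2p/\beta=p/(2r)$. Over the whole input, this is at most $\Delta/2$.
\item \emph{The optimal solution makes a swap.} Then $\Phi$ grows by at most $\beta$.
\end{itemize}
The final potential is nonnegative, so $0\le-\Delta+\Delta/2+\beta\cdot\OPT$. Hence $\Delta\le2\beta\cdot\OPT$, and the theorem follows.
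\end{proof}

\section{Conclusions}

Under standard complexity assumptions, the quadratic ratio of~\cite{BM} is the best possible for efficient algorithms, whether or not they know the future. For large $r$, the optimal coefficient of $r^2$ lies between $1$ and $2$ offline, and between $1$ and $4$ online. For unrestricted sets, the offline threshold for randomized algorithms is $(2+o(1))\ln^2n$ unless $\mathsf{RP}=\mathsf{NP}$.

We have not determined the offline coefficient of $r^2$ when reordering is charged by swaps. The construction of Section~\ref{sec:sharp} needs requests that contain many more colors than a solution uses, and we do not know whether the same factor of $2$ can be forced with small sets.

\end{document}
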